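# The Price of Parsimony: Exact Maximin Power of Max-Tests of Many Zero Restrictions in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-test of many zero restrictions fits $k$ small models and rejects when the largest of the $k$ statistics is large. We find the best worst-case power of such tests in a linear regression with iid Gaussian errors. Each small model may contain any $r$ linear combinations of the tested covariates, and may be judged by any seminorm of its estimate, provided these choices do not use the response. As $k\to\infty$, with $r$ fixed or growing, the relevant scale is the positive root $m$ of $m-(r/2)\ln(1+2m/r)=\ln k$, which is of order $\ln k+\sqrt{r\ln k}$. With $d$ restrictions, noncentrality $\Delta$, $m=o(\sqrt d)$ and $m\Delta/d\to\tau$, the maximin power at level $\alpha$ tends to $1-(1-\alpha)^{\exp\tau}$. We also find the limit when $m$ is of order $\sqrt d$. Randomly drawn models attain the bound, as do disjoint blocks of orthonormalized covariates of growing size. On an orthonormal design, Hill's equally weighted one-at-a-time test has $\cosh\sqrt{2\tau}$ in place of $\exp\tau$. For infinitely many bounded orthonormal covariates, Sobolev alternatives of order $s>1/2$ and $m=o(n^{1/(4s+1)})$, the best detection radius is of order $(nm)^{-s/(2s+1)}$, and we give the exact constant.

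**Key words and phrases**: max-test, maximin power, parsimonious models, high dimension.
**AMS classifications**: 62G10, 62C20, 60G70. **JEL classifications**: C12, C55.

## 1. Introduction

Let
$$y_t=\delta_0'x_{\delta,t}+\theta_0'x_{\theta,t}+\epsilon_t,\qquad t=1,\dots,n,$$
where $\delta_0\in\mathbb R^{k_\delta}$ is a nuisance parameter, $\theta_0$ has large or infinite dimension, and the errors are iid Gaussian. We study tests of
$$H_0:\theta_0=0\quad\text{vs.}\quad H_1:\theta_0\ne0 .$$

Hill (2020) tests $H_0$ without estimating the full model. He fits many parsimonious models, each with the nuisance parameter and one tested coefficient, and bootstraps the largest weighted estimate. Consistency needs no sparsity. He also argues that local power does not depend on the degree of sparsity, and reports simulations that favor the max-test over a bootstrapped Wald test.

The construction leaves much freedom. One can change the weights, reparameterize, fit more models, or put several tested coefficients in each model. We ask how much power this freedom can buy when nothing is known about the direction of $\theta_0$.

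Suppose there are $k\to\infty$ models with at most $r$ tested coefficients each, all chosen without using the response. Define $m>0$ by
$$m-\frac r2\ln\Big(1+\frac{2m}r\Big)=\ln k. \tag{1}$$
Then $m\sim\ln k$ if $r=o(\ln k)$, and $m\sim\sqrt{r\ln k}$ if $\ln k=o(r)$. Let there be $d$ restrictions, and let $\Delta$ be the noncentrality of the Wald statistic. If $m=o(\sqrt d)$ and $m\Delta/d\to\tau$, we show that the best worst-case power of a level $\alpha$ max-test converges to
$$1-(1-\alpha)^{\exp\tau}. \tag{2}$$
This holds for every design of full rank. There are three consequences.

First, Hill's test can be improved by a constant factor. On an orthonormal design with equal weights, it needs $\Delta\approx8.57\,d/\ln d$ asymptotically for worst-case power $.8$ at level $.05$. The best max-test with the same number of one-parameter models needs $\Delta\approx3.45\,d/\ln d$.

Second, larger models give no further first order gain as long as $r=o(\ln k)$. When $r/\ln k\to\infty$ and $m=o(\sqrt d)$, the gain is a factor $\sqrt{r/\ln k}$.

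Third, the Wald test needs only $\Delta$ of order $\sqrt d$. At that signal strength, max-tests with $k\to\infty$ can match it if and only if $m/\sqrt d\to\infty$. We obtain the exact power curve throughout the transition.

We also treat infinitely many restrictions, with bounded orthonormal covariates and Sobolev alternatives of order $s>1/2$. With $r$ fixed and $k$ a power of $n$, the best radius for max-tests is of order $(n\ln n)^{-s/(2s+1)}$. Unrestricted tests achieve $n^{-2s/(4s+1)}$.

These are first order limits for worst-case power. They do not dispute the advantage of max-tests against sparse alternatives.

Section 2 defines the class of tests, and Section 3 gives the limit theorem behind the bounds. Section 4 derives the envelope and extends it to bootstrap p-values. Section 5 evaluates the one-at-a-time and block tests. Section 6 concludes, and the remaining proofs are in the Appendix.

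### 1.1 Related Literature

#### 1.1.1 Max-Tests

The parsimonious approach is due to Ghysels, Hill and Motegi (2020) and Hill (2020). Hill (2023, 2026) extends the range of $k$ for which the bootstrap is valid in linear models. For bounded summands, Chernozhukov, Chetverikov, Kato and Koike (2026) prove Gaussian approximation of maxima under arbitrary covariance when $\ln k=o(n^{1/3})$. Those results address calibration, whereas our bounds apply to perfectly calibrated tests.

Arias-Castro, Candès and Plan (2011) and Kock and Preinerstorfer (2023) describe alternatives that the coordinatewise maximum misses. Baraud, Huet and Laurent (2003) give power guarantees for unions of $F$-tests over submodels. We optimize over all families of a given number and size.

#### 1.1.2 Minimax Testing

Sharp asymptotics for unrestricted tests on ellipsoids are due to Ermakov (1990), and to Ingster and Sapatinas (2009) for regression. There the limiting power is a Gaussian probability. For max-tests it takes the form (2), and the optimal weights turn out to be of Pinsker's (1980) type.

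#### 1.1.3 Gaussian Measure of Polytopes

The closest earlier results are geometric, and build on Nazarov (2003). De, Nadimpalli and Servedio (2023) show that an intersection of $k$ half-spaces has total convex influence $O(\ln k)$. They also show that $2^{\Theta(\sqrt d)}$ half-spaces are necessary and sufficient to approximate the Euclidean ball of Gaussian measure $1/2$. Vijaykumar (2026) bounds the density of a centered Gaussian maximum at $t>0$ by $4\ln k/t$.

For $r=1$ these results give the order of our threshold, but not the power curve. For growing $r$, replacing each model by a net of half-spaces gives a scale of at least $r+\ln k$, which is of the wrong order when $r/\ln k\to\infty$.

Our random test is an $r$-dimensional version of Nazarov's random polytope. The shifting argument in Step 3 of the main proof is in the spirit of Nazarov (2003) and Ding, Eldan and Zhai (2015). The use of a convolution factor to bound efficiency follows Hájek (1970).

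Throughout, limits are as $n\to\infty$, and $d,k,r,k_\delta,\Delta$ may depend on $n$. We fix $\alpha\in(0,1)$ and write $L=\ln k$. The Euclidean norm is $|\cdot|$, and $g$ is a standard normal vector. The variables $G$ and $Z$ are independent, with $P(G\le x)=\exp(-e^{-x})$ and $Z\sim N(0,1)$. Convergence in distribution is denoted $\Rightarrow$.

## 2. Max-Tests Based on Parsimonious Models

### 2.1 The Class of Tests

Stack the data as $y$, $X_\delta$ and $X_\theta$.

**Assumption 1 (Errors).** The $\epsilon_t$ are iid $N(0,1)$ and independent of the covariates.

Let $D_1,\dots,D_k$ be matrices with at most $r$ columns. The $i$th parsimonious model regresses $y$ on $X_\delta$ and $X_\theta D_i$. Let $\hat\vartheta_i$ be the least squares coefficient of $X_\theta D_i$, using the Moore–Penrose inverse if needed. A *$(k,r)$ max-test* rejects when
$$\max_{1\le i\le k}\|\hat\vartheta_i\|_{(i)}>1,$$
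where the $\|\cdot\|_{(i)}$ are arbitrary seminorms. They absorb the weights and the critical value. The matrices and seminorms may depend on the covariates and on an independent randomization, but not on $y$. Level and power are averaged over the randomization.

**Remark 2.1.** Hill's test with nonrandom weights and exact critical value has $r=1$, with $D_i$ the $i$th unit vector. The class also contains minimum p-value tests over Wald statistics of overlapping groups. Stochastic weights and the bootstrap, which removes the need to know the error variance, are treated in Section 4.3.

The *rank* of a seminorm is the codimension of its kernel. Call $N=\max_{i\le k}N_i$ a *$(k,r)$ seminorm* if each $N_i$ is a seminorm of rank at most $r$. Given the covariates and the randomization, every $(k,r)$ max-test has the form $N(y)>1$.

**Assumption 2 (Finitely Many Restrictions).** $\theta_0\in\mathbb R^d$, $r\le d$, and $[X_\delta,X_\theta]$ is nonrandom with full column rank.

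Under Assumption 2, let $M$ be the projection onto the orthogonal complement of the columns of $X_\delta$, and put
$$\Sigma=X_\theta'MX_\theta/n,\qquad Q=MX_\theta(n\Sigma)^{-1/2},\qquad Y=Q'y .$$
Then $Y\sim N(\mu,I_d)$ with $\mu=(n\Sigma)^{1/2}\theta_0$. For $D_i$ of full column rank,
$$\hat\vartheta_i=(nD_i'\Sigma D_i)^{-1}D_i'(n\Sigma)^{1/2}Y .$$
Hence the $(k,r)$ max-tests are exactly the tests $N(Y)>1$ with $N$ a possibly randomized $(k,r)$ seminorm on $\mathbb R^d$. The noncentrality is $|\mu|^2=n\theta_0'\Sigma\theta_0$.

### 2.2 The Scale $m$

**Lemma 2.1.** *Let $k\to\infty$, let $r\ge1$ be arbitrary, and let $m$ solve (1).*

*a. $\max\{L,\sqrt{rL}\}\le m\le L+\sqrt{rL}$. In particular $(r+m)/m^2\le2/L$.*

*b. For each fixed $j\ge1$, $\max_{\nu\le jr+1}P(\chi^2_\nu>\nu+2jm+m/\sqrt L)=o(k^{-j})$.*

*c. There is $q=r+2m+o(m)$ such that $kP(m\ln(\chi^2_r/q)>x)\to e^{-x}$ for every $x\in\mathbb R$.*

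By (c), the logarithm of the largest of $k$ independent $\chi^2_r$ variables has Gumbel fluctuations of size $1/m$.

## 3. Limit Theory for Max-Statistics

Neither overlap among the models nor the choice of seminorms can remove those fluctuations.

**Theorem 3.1.** *For each $n$, let $N$ be a $(k,r)$ seminorm and $\phi_n$ a 1-Lipschitz function on a Euclidean space of arbitrary dimension. Let $k\to\infty$, with $r$ arbitrary. Suppose*
$$(2m\ln N(g),\ \phi_n(g))\Rightarrow(S,U)\quad\text{in }[-\infty,\infty]\times\mathbb R .$$
*Then $(S,U)$ has the law of $(G+V,U)$, where $V$ takes values in $[-\infty,\infty]$ and $(V,U)$ is independent of $G$.*

**Remark 3.1.** The proof peels off the binding models one at a time. This writes $2mN(g)$ as a remainder plus spacings that are, conditionally, almost independent exponentials. The $j$th spacing involves $j$ models, and a union bound over their $k^j$ choices shows that its rate is at most about $j$. Rates $1,2,3,\dots$ produce the Gumbel law. A Jacobian term cancels the $jr$ degrees of freedom of the $j$ models, which is why the scale is $m$ and not $r+\ln k$.

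**Corollary 3.2.** *Let $k\to\infty$ and $0\le\tau_n\to\tau<\infty$. Uniformly over $(k,r)$ seminorms,*
$$P\big(e^{\tau_n/(2m)}N(g)\le1\big)\ \ge\ P\big(N(g)\le1\big)^{\exp\tau}-o(1).$$

**Proof.** Every sequence of seminorms has a subsequence along which $2m\ln N(g)\Rightarrow G+V$. The function $P(G+V\le x)=E\exp(-e^{V-x})$ is continuous on $\mathbb R$. By Jensen's inequality, its value at $-\tau$ is at least its value at $0$ raised to the power $e^\tau$. $\mathcal{QED}$.

## 4. The Power Envelope

### 4.1 Many Restrictions

For $a\in(0,1)$, let $c_a(\sigma)$ be the upper $a$ quantile of $G+\sigma Z$, and define
$$\pi_a(\tau,\sigma)=P\big(G+\sigma Z+\tau>c_a(\sigma)\big),$$
with $\pi_0=0$ and $\pi_1=1$. Note that $\pi_\alpha(\tau,0)$ equals (2).

The *random max-test* draws independent $r\times d$ matrices $A_1,\dots,A_k$ with iid $N(0,1)$ entries. It rejects when $\max_i|A_iY|$ exceeds its upper $\alpha$ null quantile given these matrices.

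**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $k\to\infty$. In (a) and (b), suppose $\sqrt2\,m/\sqrt d\to\sigma\in[0,\infty)$ and $m\Delta/d\to\tau\in[0,\infty)$.*

*a. Every sequence of level $\alpha$ $(k,r)$ max-tests satisfies*
$$\limsup_{n\to\infty}\ \inf_{|\mu|^2=\Delta}P_\mu(\text{reject})\le\pi_\alpha(\tau,\sigma).$$
*The same bound holds for the average power over the sphere $|\mu|^2=\Delta$.*

*b. The power of the random max-test is constant on that sphere and tends to $\pi_\alpha(\tau,\sigma)$.*

*c. If instead $d\to\infty$, $m/\sqrt d\to\infty$ and $\Delta/\sqrt{2d}\to v\in(0,\infty)$, that power tends to the Wald limit $P(Z+v>z_\alpha)$, where $z_\alpha$ is the upper $\alpha$ normal quantile.*

We prove (a) here, since it shows how Theorem 3.1 is used.

**Proof of (a).** First consider nonrandomized tests $N(Y)>1$ with arbitrary sizes $a_n$. Draw $\mu$ uniformly from the sphere. Under $H_0$ and under this mixture, $Y/|Y|$ is uniform and independent of $|Y|$. Write
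$$2m\ln N(Y)=\Xi_n+m\ln(|Y|^2/d),\qquad \Xi_n=2m\ln N(\sqrt d\,Y/|Y|).$$
Since $d\to\infty$ and $\Delta=o(d)$, the central limit theorem gives
$$m\ln(|Y|^2/d)\Rightarrow\begin{cases}\sigma Z&\text{if }\mu=0,\\ \sigma Z+\tau&\text{if }|\mu|^2=\Delta.\end{cases}\tag{3}$$

Pass to a subsequence along which $a_n\to a$ and $\Xi_n\Rightarrow\Xi\in[-\infty,\infty]$. Under $H_0$, put $U_n=|Y|-\sqrt d$, so that $U_n\Rightarrow U\sim N(0,1/2)$ and $m\ln(|Y|^2/d)=\sqrt2\sigma U_n+o_p(1)$. Theorem 3.1 shows that $(\Xi+\sqrt2\sigma U,U)$ has the law of $(G+V,U)$. Hence $\Xi$ has the law of $G+V'$, where $V'=V-\sqrt2\sigma U$ is independent of $G$.

Put $W=G+\sigma Z$, and take $V'$ independent of $W$. By (3) and the independence of radius and direction, $a=P(W+V'>0)$ and the average power tends to $P(W+\tau+V'>0)$. These are the size and power of a randomized test for a shift in $W$. The density of $W$ is positive and log-concave, so the shift family has monotone likelihood ratio. By the Neyman–Pearson lemma, the power is at most $\pi_a(\tau,\sigma)$.

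The function $a\mapsto\pi_a(\tau,\sigma)$ is continuous, increasing and concave on $[0,1]$. The subsequence argument therefore bounds the average power by $\pi_{a_n}(\tau,\sigma)+o(1)$, uniformly over nonrandomized tests. For randomized tests, condition on the randomization and apply Jensen's inequality. $\mathcal{QED}$.

**Remark 4.1.** Suppose $\Delta/\sqrt{2d}\to v\in(0,\infty)$ and $\sigma<\infty$. Then $\tau=\sigma v$, and $\pi_\alpha(\sigma v,\sigma)$ is the power of a strictly randomized test for a shift $v$ in $Z$. It is therefore below the Wald limit. With (c), this shows that $m/\sqrt d\to\infty$ is necessary and sufficient for matching the Wald test.

### 4.2 Infinitely Many Restrictions

**Assumption 3 (Infinitely Many Restrictions).** There is no nuisance parameter. The sequences $x_{\theta,t}=(x_{j,t})_{j\ge1}$ are iid over $t$, with $|x_{j,t}|\le C$ and $E[x_{j,t}x_{l,t}]=1\{j=l\}$. The columns of each $D_i$ are absolutely summable.

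Trigonometric series regression on a uniform covariate is an example. Fix $s>1/2$ and $R>0$, and consider the alternatives
$$\Theta(\rho)=\Big\{\theta:\ \sum_jj^{2s}\theta_j^2\le R^2,\ \ \sum_j\theta_j^2\ge\rho^2\Big\}.$$
These sequences are absolutely summable, as in Hill's linear example.

**Theorem 4.2.** *Let Assumptions 1 and 3 hold, with $k\to\infty$ and $m=o(n^{1/(4s+1)})$. If*
$$\frac{n\,m\,\rho_n^{2+1/s}}{\{(2s+1)R^2\}^{1/(2s)}}\to\tau\in(0,\infty),$$
*then, with the supremum taken over level $\alpha$ $(k,r)$ max-tests,*
$$\sup\ \inf_{\theta\in\Theta(\rho_n)}P_\theta(\text{reject})\to1-(1-\alpha)^{\exp\tau}.$$

**Remark 4.2.** The radius $(nm)^{-s/(2s+1)}$ is the minimax rate of *estimation* at sample size $nm$. It meets the minimax testing rate when $m$ is of order $n^{1/(4s+1)}$, so the theorem covers every scale of smaller order.

### 4.3 Parametric Bootstrap

Return to Assumption 2. Let $N=\max_iN_i$ be a nonzero $(k,r)$ seminorm. Allow stochastic weights through $\hat T=\max_i\hat W_iN_i(Y)$, where $\hat W_i$ is the ratio of the estimated weight to its nonrandom counterpart.

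Hill's bootstrap adds $\hat\epsilon_t\eta_t$ to the restricted fit, where $\hat\epsilon=My$ and the $\eta_t$ are iid $N(0,1)$. It then refits the models with the weights held fixed. Let $\hat p$ be the resulting p-value, with the number of draws tending to infinity. Let $p^\circ$ be the exact p-value of $N(Y)$, and let $h$ be the largest leverage of $[X_\delta,X_\theta]$.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, with $k\to\infty$, $\Delta\le d$ and $h(d+k_\delta)\to0$. Suppose $\max_i|\hat W_i-1|=o_p(1/m)$ uniformly over $|\mu|^2\le\Delta$. Then $\hat p-p^\circ=o_p(1)$ uniformly over $|\mu|^2\le\Delta$. Under these additional conditions, the limits and limiting bounds in Theorems 4.1 and 5.1 also hold for the tests that reject when $\hat p<\alpha$.*

**Remark 4.3.** For balanced designs the leverage condition is $d+k_\delta=o(\sqrt n)$, which includes the range $d=o(\sqrt n/(\ln n)^4)$, $k_\delta$ fixed, of Hill (2020). The weight condition holds for his max-t-test with homoscedastic standard errors. Indeed $m\sim\ln d$ there, and the residual variances equal $1+O_p(n^{-1/2}+d/n)$ uniformly over the models.

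## 5. Example: One-at-a-Time and Block Tests

Let $d=kr$, and split $Y$ into disjoint blocks $Y_{(1)},\dots,Y_{(k)}$ of length $r$. The *block test* rejects when $\max_i|Y_{(i)}|^2$ exceeds its upper $\alpha$ null quantile. For $r=1$ and $\Sigma=I_d$, it is Hill's equally weighted test. Define
$$e_r(\tau)=\sum_{j\ge0}\frac{\tau^j}{j!}\prod_{l=0}^{j-1}\Big(1+\frac{2l}r\Big)^{-1},\qquad e_\infty(\tau)=e^\tau .$$
In particular $e_1(\tau)=\cosh\sqrt{2\tau}$.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, with $d=kr$, $k\to\infty$, $r\to\bar r\in\mathbb N\cup\{\infty\}$ and $m\Delta/d\to\tau\in[0,\infty)$. The block test satisfies*
$$\inf_{|\mu|^2=\Delta}P_\mu(\text{reject})\to1-(1-\alpha)^{e_{\bar r}(\tau)}.$$

**Remark 5.1.** Here $m=o(\sqrt d)$ by Lemma 2.1.a, so the envelope is (2). The block test attains it without randomization whenever $r\to\infty$, however slowly.

**Remark 5.2.** Power $.8$ at level $.05$ requires the exponent $\ln(.2)/\ln(.95)\approx31.4$. This gives $\tau\approx8.57$ for $\bar r=1$ and $\tau\approx3.45$ on the envelope. Thus $d$ models of size $o(\ln d)$ can lower the required signal by about 60 percent relative to Hill's test on an orthonormal design, and by no more.

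## 6. Conclusion

In Gaussian linear regression, the maximin power of max-tests with many models depends on their number and size only through the scale $m$ in (1). Reweighting, reparameterizing, or fitting polynomially many models of fixed size cannot lower the required noncentrality below the order $d/\ln d$. Our proof uses the convexity of each model's acceptance region, and requires the models to be chosen without the response. It does not cover nonconvex component tests or models selected from the data.

## Appendix: Proofs

We use three published results.

- *Anderson (1955).* If $\Omega_2-\Omega_1$ is positive semidefinite and $K$ is convex and symmetric, then $N(0,\Omega_1)$ gives $K$ at least as much mass as $N(0,\Omega_2)$.
- *Nelson (1973).* If $g,g'$ are jointly Gaussian standard normal vectors with cross-covariance $\varrho I$, then $P(g\in A,\,g'\in B)\le\{P(g\in A)P(g'\in B)\}^{1/(1+|\varrho|)}$.
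- *Tropp (2012), matrix Chernoff bound.* For $n$ iid vectors in $\mathbb R^d$ with second moment matrix $I_d$ and squared length at most $C^2d$, the sample second moment matrix converges to $I_d$ in probability in spectral norm if $d\ln d=o(n)$.

**Proof of Lemma 2.1.**

**Claim (a).** With $u=2m/r$ and $v=2L/r$, equation (1) reads $u-\ln(1+u)=v$. The left side is increasing and at most $\min\{u,u^2/2\}$. It is at least $v$ at $u=v+\sqrt{2v}$, because $e^{\sqrt{2v}}\ge1+\sqrt{2v}+v$.

**Claim (b).** Put $\lambda=m/(r+2m)$, so $\lambda m\ge L/3$ by (a). The quantity
$$E\exp\{\lambda(\chi^2_\nu-\nu)\}=\{e^{-2\lambda}(1+2m/r)\}^{\nu/2}$$
is at least one by Jensen's inequality, so it increases with $\nu$. For $L\ge1$, Markov's inequality and (1) bound the probability by
$$(1+2m/r)^{1/2}k^{-j}e^{-\lambda m/\sqrt L}\le\sqrt{5L}\,e^{-\sqrt L/3}k^{-j}.$$

**Claim (c).** By a change of variables and (1), $m\ln\{\chi^2_r/(r+2m)\}$ has density
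$$\frac{C_r}{mk}\exp\Big\{-x-\frac{r+2m}2\Big(e^{x/m}-1-\frac xm\Big)\Big\},\qquad C_r=\frac{(r/2)^{r/2}e^{-r/2}}{\Gamma(r/2)}\asymp\sqrt r .$$
The second term subtracted in the exponent is nonnegative, and it is $O(x^2/L)$ for $|x|\le m$. Put $x_0=\ln(C_r/m)$, which is $O(\ln L)$ by (a), and take $q=(r+2m)e^{x_0/m}$. Dominated convergence gives the limit. Finally $q-r-2m=O((r+m)\ln L/m)=o(m)$. $\mathcal{QED}$.

**Proof of Theorem 3.1.** Put $S_n=2m(N(g)-1)$ and $U_n=\phi_n(g)$. Since $m\to\infty$, we also have $(S_n,U_n)\Rightarrow(S,U)$. Fix an integer $J\ge2$ and put $\gamma=J^{-2}$.

Let $\mathcal V_i$ be the orthogonal complement of the kernel of $N_i$, with projection $P_i$. Replace $N_i(x)$ by $(N_i(x)^2+\iota|P_ix|^2)^{1/2}$. Also append $J+2$ new blocks of $r$ coordinates, each with the seminorm $\iota|\cdot|$. For $\iota=\iota_n>0$ small enough, this changes $S_n$ by $o_p(1)$. We may therefore assume that:

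- there are at most $2k$ seminorms;
- each $N_i^2$ is strictly convex on $\mathcal V_i$;
- $\mathcal V=\sum_i\mathcal V_i$ has dimension greater than $(J+1)r$.

Let $K=\{N\le1\}$. A *slice* is a set $K\cap(b+E^\perp)$ that has nonempty interior in $b+E^\perp$, where $E$ is a sum of some of the $\mathcal V_i$. Interiors and boundaries of slices are taken in that affine space. Strict convexity gives
$$N_i<1\text{ on the interior of the slice whenever }\mathcal V_i\not\subset E.\tag{A.1}$$
All other $N_i$ are constant on $b+E^\perp$.

Give each slice an interior *center* $p$ such that
$$\langle p,x\rangle\ge|p|^2-1\quad\text{for all }x\text{ in the slice}.\tag{A.2}$$
To do so measurably, start from the point of minimal length, which satisfies (A.2) without the $-1$. Move it a small fraction of the way toward the Gaussian barycenter of the slice. Both points lie in the compact set $K\cap\mathcal V$, so one fraction works for all slices. The center of $K_0=K$ is $p_0=0$, and we set $E_0=\{0\}$.

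**Step 1 (Coordinates).** Given $x$ with $N(x)>0$, put $u_1=N(x)$ and $b_1=x/u_1$. Suppose $b_j$ lies on the boundary of $K_{j-1}$. Then some $i$ has $N_i(b_j)=1$ and $\mathcal V_i\not\subset E_{j-1}$. Let $i_j$ be the least such index, and set
$$E_j=E_{j-1}+\mathcal V_{i_j},\qquad \nu_j=\dim E_j-\dim E_{j-1}\in[1,r],\qquad K_j=K\cap(b_j+E_j^\perp).$$
By (A.1), $K_j$ lies in the boundary of $K_{j-1}$.

If $b_j$ is interior to $K_j$, let $p_j$ be the center of $K_j$. Let $b_{j+1}$ be the point where the ray from $p_j$ through $b_j$ leaves $K_j$. Define $u_{j+1}\in(0,u_j)$ and $z_j\in E_j^\perp$ by
$$z_j=u_j(b_j-p_j)=u_{j+1}(b_{j+1}-p_j).$$
Run the recursion for $j\le J+1$. With $\xi_j=u_j-u_{j+1}$, we have $u_jb_j=\xi_jp_j+u_{j+1}b_{j+1}$, and therefore
$$x=\sum_{l<j}\xi_lp_l+u_jb_j .\tag{A.3}$$

Now fix the indices $i_1,i_2,\dots$, and put $z_0=x$. The set
$$\{v\in E_j\cap E_{j-1}^\perp:\ N_{i_j}(p_{j-1}+v)\le1\}$$
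is a convex body of dimension $\nu_j$, and it has $0$ in its interior by (A.1). The component of $z_{j-1}$ in $E_j\cap E_{j-1}^\perp$ equals $u_j\omega_j$, with $\omega_j$ on the boundary of this body.

The slice $K_j=K\cap(p_{j-1}+\omega_j+E_j^\perp)$ and its center depend only on $\omega_1,\dots,\omega_j$. Moreover, $z_j=z_{j-1}-u_j(p_j-p_{j-1})$ is a translate of the $E_j^\perp$ component of $z_{j-1}$. Polar coordinates and Fubini's theorem give
$$dz_{j-1}=u_j^{\nu_j-1}\,du_j\,\kappa_j(d\omega_j)\,dz_j,\tag{A.4}$$
where the measure $\kappa_j$ depends only on $\omega_1,\dots,\omega_{j-1}$. By induction, $(u_l,\omega_l)_{l\le j}$ and $p_j$ are functions of the projection of $x$ on $E_j$.

The recursion is defined for almost every $x$. Indeed, given that projection, it fails at stage $j$ only if $b_j$ lies on the boundary of the convex set $K_j$, or if $b_j-p_j$ lies in $\mathcal V^\perp$, which is a proper subspace of $E_j^\perp$. Both are null events.

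Let $w=u_{J+1}b_{J+1}$. In $x=w+\sum_{j\le J}\xi_jp_j$, replace $\xi_1,\dots,\xi_J$ by any positive numbers. By backward induction, each new $b_j$ is a proper convex combination of $p_j$ and a point of $K_{j+1}$, so it is interior to $K_j$. By (A.1), the same seminorms equal one there as before. The recursion therefore returns the same indices and the same $\omega_1,\dots,\omega_{J+1}$, $u_{J+1}$ and $z_{J+1}$.

Take $x=g$, and let $\mathcal F$ be the $\sigma$-field generated by these quantities. Put $\zeta_j=2m\xi_j$. By (A.4), given $\mathcal F$, the vector $\zeta$ has density proportional to $e^{\Psi}$ on all of $(0,\infty)^J$, where
$$\Psi(\zeta)=\sum_{l\le J}(\nu_l-1)\ln u_l-\frac12\Big|w+\sum_{j\le J}\frac{\zeta_jp_j}{2m}\Big|^2,\qquad u_l=u_{J+1}+\sum_{j=l}^J\frac{\zeta_j}{2m}.$$
Furthermore $S_n=2m(u_{J+1}-1)+\sum_j\zeta_j$. The function $\Psi$ is concave, with
$$\ell_j\equiv-\partial_j\Psi=\frac1{2m}\Big(\langle p_j,g\rangle-\sum_{l\le j}\frac{\nu_l-1}{u_l}\Big),\tag{A.5}$$
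$$-\partial_j\partial_{j'}\Psi=\frac1{4m^2}\Big(\langle p_j,p_{j'}\rangle+\sum_{l\le j\wedge j'}\frac{\nu_l-1}{u_l^2}\Big).\tag{A.6}$$

**Step 2 (The $j$th rate is at most $j+o(1)$).** Fix $i_1,\dots,i_j$. Where it is defined, $p_j$ lies in the span of $E_j$ and one unit vector orthogonal to $E_j$, and this vector is determined by the projection of $g$ on $E_j$. Hence $\langle p_j,g\rangle^2/|p_j|^2$ is bounded by a $\chi^2$ variable with $\dim E_j+1\le jr+1$ degrees of freedom.

There are at most $(2k)^j$ index sequences. By Lemma 2.1.b, there is an event $\mathcal E$ with $P(\mathcal E)\to1$ on which
$$\frac{\langle p_j,g\rangle^2}{|p_j|^2}\le\dim E_j+2jm+o(m)\qquad\text{for all }j\le J.\tag{A.7}$$

Fix $B\ge1$. From now on, $O(\cdot)$ and $o(\cdot)$ terms are nonrandom and may depend on $J$ and $B$. Let
$$\mathcal A_j=\mathcal E\cap\{|S_n|\le B\}\cap\{\zeta_l\le1/\gamma\text{ for all }l<j\}.$$
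On $\mathcal A_j$ we have $u_l=1+O(1/m)$ for $l\le j$. By (A.2) and (A.3),
$$u_j(|p_j|^2-1)\le\langle p_j,g\rangle+O(1/m)\sum_{l<j}|p_l||p_j| .$$
Together with (A.7), induction on $j$ gives $|p_j|^2=O(r+m)$. Since $(r+m)/m=o(m)$, the same inequality then gives
$$|p_j|^2\le\langle p_j,g\rangle+o(m).$$
Also, $2\langle p_j,g\rangle-|p_j|^2$ is at most the left side of (A.7). Adding these two bounds yields
$$\langle p_j,g\rangle\le\dim E_j+2jm+o(m).$$
The sum in (A.5) equals $\dim E_j+o(m)$. Hence, on $\mathcal A_j$ and for large $n$,
$$|p_j|^2\le3J(r+m),\qquad\ell_j\le j+o(1).\tag{A.8}$$

**Step 3 (Small rates and long spacings are rare).** Start from a point of $\mathcal A_j$ and move $\zeta_j$ by at most $1/\gamma$, keeping it positive and holding everything else fixed. By (A.6), (A.8) and Lemma 2.1.a, $\ell_j$ changes by $O(1/L)$.

Shift the event $\mathcal A_j\cap\{\ell_j<2\gamma\}$ by adding to $\zeta_j$ each multiple of $3B$ in $[0,1/\gamma]$. This produces at least $1/(3B\gamma)$ copies. They are disjoint, because their ranges of $S_n$ are disjoint. Each has at least $e^{-2-o(1)}$ times the probability of the original event. That probability is therefore at most $3e^2B\gamma+o(1)$.

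Shift the event $\mathcal A_j\cap\{\ell_j\ge2\gamma,\ \zeta_j>1/\gamma\}$ by subtracting the same multiples. The density does not decrease, so this event has probability at most $3B\gamma$.

Put $\lambda_j=-\partial_j\Psi(0)$, and define
$$\mathcal H=\{u_{J+1}\ge\tfrac12\}\cap\bigcap_{j\le J}\{|p_j|^2\le3J(r+m),\ \gamma\le\lambda_j\le(1+\gamma)j\}.$$
This event belongs to $\mathcal F$ and does not depend on $B$.

On $\mathcal E\cap\{|S_n|\le B\}$, outside the $2J$ events just bounded, we have $\zeta_j\le1/\gamma$ and $2\gamma\le\ell_j\le j+o(1)$ for every $j$. By (A.6) and (A.8), $\lambda_j=\ell_j+o(1)$ there, so $\mathcal H$ occurs for large $n$. Thus
$$P(|S_n|\le B,\ \mathcal H^c)\le26B/J+o(1).\tag{A.9}$$

**Step 4 (The Gumbel factor).** On $\mathcal H$, concavity and (A.6) give
$$0\le\Psi(0)-\sum_j\lambda_j\zeta_j-\Psi(\zeta)\le O(1/L)|\zeta|^2\qquad\text{for all }\zeta\in(0,\infty)^J.$$
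Since $\lambda_j\ge\gamma$, the conditional law of $\zeta$ is within $o(1)$ in total variation of that of independent exponentials with rates $\lambda_j$, uniformly on $\mathcal H$. In particular, on $\mathcal H$,
$$|U_n-\phi_n(w)|\le\sum_j\zeta_j|p_j|/(2m)=o_p(1).$$

If $\lambda\le\lambda'$, an exponential with rate $\lambda$ is the sum of an exponential with rate $\lambda'$ and an independent variable. The latter is $0$ with probability $\lambda/\lambda'$, and is otherwise exponential with rate $\lambda$. Apply this with $\lambda'=(1+\gamma)j$. For iid standard exponentials $\mathsf e_j$, put
$$G_J=(1+\gamma)^{-1}\Big(\sum_{j\le J}\mathsf e_j/j-\ln J\Big).$$
By Rényi's (1953) representation, the sum has the law of $\max_{j\le J}\mathsf e_j$. Hence $G_J\Rightarrow G$ as $J\to\infty$.

Combining these facts with (A.9), we obtain sub-probability measures $\Pi_{n,J}$ on $\mathbb R^2$, not depending on $B$, such that
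$$\Big|E\psi(S_n,U_n)-\int E\psi(G_J+v,u)\,\Pi_{n,J}(dv,du)\Big|\le26B/J+o(1)$$
for every continuous $\psi$ with $|\psi|\le1$ and support in $[-B,B]^2$.

Take vague subsequential limits, first in $n$ and then in $J$. The integrands are continuous, vanish at infinity, and converge uniformly as $J\to\infty$. We obtain a measure $\Pi$ with
$$E[\psi(S,U);\,|S|<\infty]=\int E\psi(G+v,u)\,\Pi(dv,du)$$
for all continuous $\psi$ of compact support. Adding to $\Pi$ the law of $(S,U)$ on $\{|S|=\infty\}$ gives the law of $(V,U)$. $\mathcal{QED}$.

**Proof of Theorem 4.1.b,c.** Given $Y$, the variables $|A_iY|^2/|Y|^2$ are iid $\chi^2_r$. Write
$$T=m\ln\frac{\max_i|A_iY|^2}{dq}=m\ln\frac{\max_i|A_iY|^2}{q|Y|^2}+m\ln\frac{|Y|^2}d .$$
The first term is independent of $Y$ and converges in law to $G$, by Lemma 2.1.c. By (3), $T\Rightarrow G+\sigma Z$ under $H_0$, and $T\Rightarrow G+\sigma Z+\tau$ on the sphere.

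It remains to show that the conditional critical value of $T$ tends to $c_\alpha(\sigma)$. Under $H_0$, let $Y'$ be an independent copy of $Y$, and compute $T'$ from $Y'$ with the same matrices. The cosine $\varrho$ of the angle between $Y$ and $Y'$ is $o_p(1)$. Given $Y$ and $Y'$, the vectors $A_iY/|Y|$ and $A_iY'/|Y'|$ have cross-covariance $\varrho I_r$.

When $|\varrho|\le1/2$, Nelson's inequality shows that two exceedances of probability $O(1/k)$ occur together with probability $O(k^{-4/3})$. The two maxima are therefore asymptotically independent, and so are $T$ and $T'$. Hence $P(T\le x\mid A_1,\dots,A_k)$ has variance tending to zero, and the conditional quantile converges in probability. Rotation invariance makes the power constant on the sphere, which proves (b).

For (c), divide $T$ by $\sqrt2\,m/\sqrt d$. The first term becomes $o_p(1)$. The second does not involve the matrices, and converges in law to $Z$ under $H_0$ and to $Z+v$ on the sphere. $\mathcal{QED}$.

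**Proof of Theorem 4.2.** Put $d=\lceil\{(2s+1)R^2/\rho_n^2\}^{1/(2s)}\rceil$. Then
$$mn\rho_n^2/d\to\tau,\qquad d\asymp(nm)^{1/(2s+1)},\qquad m=o(\sqrt d),\qquad d=o(n^{2/3}).$$
Let $X$ hold the first $d$ covariates, and put $\hat\Sigma=X'X/n$. By the matrix Chernoff bound, $\|\hat\Sigma-I_d\|=o_p(1)$ in spectral norm.

**Step 1 (Upper bound on power).** Fix $\gamma\in(0,1)$, and put $d'=\lfloor(1-\gamma)d\rfloor$ and $v=(1-\gamma)^{-s}\rho_n^2/d'$. Draw $\theta_1,\dots,\theta_{d'}$ iid from $N(0,v)$, and set the other coefficients to zero. By Chebyshev's inequality,
$$|\theta|^2/\rho_n^2\overset p\to(1-\gamma)^{-s}>1,\qquad\sum_jj^{2s}\theta_j^2\overset p\to(1-\gamma)^sR^2<R^2 .$$
Thus $\theta\in\Theta(\rho_n)$ with probability approaching one.

Given the covariates, $y$ is centered normal under this prior. With probability approaching one, its covariance is at most $\{1+(1+\gamma)nv\}I_n$. Furthermore,
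$$m\ln\{1+(1+\gamma)nv\}\to\tau_\gamma\equiv(1+\gamma)(1-\gamma)^{-s-1}\tau .$$
Let $a$ be the size of the test given the covariates and the randomization. Anderson's inequality and Corollary 3.2 bound the conditional average power by $1-(1-a)^{\exp\tau_\gamma}+o(1)$. This function is concave and increasing in $a$, and $Ea\le\alpha$. Apply Jensen's inequality and let $\gamma\downarrow0$.

**Step 2 (Attainment).** Put $Y=(X'X)^{-1/2}X'y$, and accept if $X'X$ is singular. Take any sequence $\theta\in\Theta(\rho_n)$. Write $\theta_{[d]}$ for its first $d$ entries, and $f_t=\sum_{j>d}\theta_jx_{j,t}$. Given the covariates, $Y\sim N(\mu,I_d)$ with
$$\mu=\sqrt n\,\hat\Sigma^{1/2}\theta_{[d]}+(n\hat\Sigma)^{-1/2}X'f .$$
Orthonormality gives $E|X'f|^2\le C^2nd|\theta|^2$. Hence $|\mu/\sqrt n-\theta_{[d]}|=o_p(|\theta|)$.

Let $\Lambda$ be diagonal with entries $1-(j/d)^{2s}$ for $j\le d$, and put $c=2s/(2s+1)$. Then $\operatorname{tr}\Lambda\sim cd$, and
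$$\theta_{[d]}'\Lambda\theta_{[d]}\ge|\theta|^2-R^2d^{-2s}\ge c|\theta|^2 .$$
So $\mu'\Lambda\mu\ge(c-o_p(1))n\rho_n^2$, where $n\rho_n^2\asymp d/m$ is of larger order than $\sqrt d$.

Given the covariates, $Y'\Lambda Y$ has mean $\operatorname{tr}\Lambda+\mu'\Lambda\mu$ and variance at most $2d+4\mu'\Lambda\mu$. Therefore $m\ln(Y'\Lambda Y/\operatorname{tr}\Lambda)$ is $o_p(1)$ under $H_0$, and at least $\tau-o_p(1)$ under $\theta$.

With $A_i$ as in Section 4.1, reject when
$$m\ln\frac{\max_i|A_i\Lambda^{1/2}Y|^2}{q\operatorname{tr}\Lambda}$$
exceeds its upper $\alpha$ quantile under $Y\sim N(0,I_d)$, averaged over the $A_i$. This is a level $\alpha$ $(k,r)$ max-test. Its statistic is the sum of $m\ln(Y'\Lambda Y/\operatorname{tr}\Lambda)$ and an independent term that converges in law to $G$. Its power is therefore at least $\pi_\alpha(\tau,0)-o(1)$. $\mathcal{QED}$.

**Proof of Theorem 4.3.** Let $Q_t'$ be the rows of $Q$, so that $\sum_tQ_tQ_t'=I_d$ and $|Q_t|^2\le h$. Given the sample, the bootstrap version of $Y$ is $N(0,\hat\Omega)$, with $\hat\Omega=\sum_t\hat\epsilon_t^2Q_tQ_t'$. In Frobenius norm,
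$$E\Big\|\sum_t(\epsilon_t^2-1)Q_tQ_t'\Big\|_F^2=2\sum_t|Q_t|^4\le2hd\to0 .$$
For any numbers $c_t$,
$$\Big\|\sum_tc_tQ_tQ_t'\Big\|_F^2=\sum_{t,t'}c_tc_{t'}(Q_t'Q_{t'})^2\le h\sum_tc_t^2 .$$

Write $\hat\epsilon=\epsilon+b$ with $b=Q\mu-(I-M)\epsilon$. The vector $b$ is Gaussian, lies in the column space of the design, and has $E|b|^2\le d+k_\delta$. Hence $\sum_tb_t^4\le h|b|^4$, and the Cauchy–Schwarz inequality gives $E\sum_tb_t^2\epsilon_t^2\le3E|b|^2$. It follows that $h\sum_t(\hat\epsilon_t^2-\epsilon_t^2)^2=o_p(1)$.

Thus $\|\hat\Omega-I_d\|_F=o_p(1)$. By Pinsker's inequality, $N(0,\hat\Omega)$ is within $o_p(1)$ of $N(0,I_d)$ in total variation. The weights change both the statistic and its bootstrap version by a factor $1+o_p(1/m)$. By Corollary 3.2 with $\tau=0$, this changes the p-value by $o_p(1)$. Simulation error is also $o_p(1)$. All these bounds are uniform in $\mu$, which proves the first claim.

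For each small $\gamma>0$, the rejection probability therefore lies, up to $o(1)$, between those of the exact max-tests at levels $\alpha-\gamma$ and $\alpha+\gamma$. The limits in Theorems 4.1 and 5.1 are continuous in $\alpha$. $\mathcal{QED}$.

**Proof of Theorem 5.1.** Let $c$ be the critical value. Let $F(\lambda)$ be the probability that a $\chi^2_r$ variable with noncentrality $\lambda$ is at most $c$. The acceptance probability is $\prod_iF(\lambda_i)$, where $\sum_i\lambda_i=\Delta$.

**Step 1 (Equal noncentralities are least favorable).** It suffices to show that $F$ is log-concave. This is known (see Finner and Roters, 1997), and we include the short argument. Let $F_\nu$ and $f_\nu$ be the central $\chi^2_\nu$ distribution function and density at $c$, and let $w_j(\lambda)$ be the Poisson$(\lambda/2)$ weights. Then
$$F(\lambda)=\sum_jw_j(\lambda)F_{r+2j},\qquad -F'(\lambda)=\sum_jw_j(\lambda)f_{r+2j+2}.$$
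The ratio
$$F_\nu/f_{\nu+2}=2\int_0^1\exp\{c(1-u^{2/\nu})/2\}\,du$$
decreases in $\nu$. The weights $w_j(\lambda)F_{r+2j}$ have monotone likelihood ratio in $\lambda$. Hence $-F'/F$ increases. The minimal power is therefore $1-F(\lambda)^k$ with $\lambda=\Delta/k$, and $\lambda m/r\to\tau$.

**Step 2 (The limit).** We have $k(1-F(0))\to-\ln(1-\alpha)$, so $c=r+2m+o(m)$ by Lemma 2.1.a,c. The noncentral $\chi^2$ likelihood ratio gives
$$\frac{1-F(\lambda)}{1-F(0)}=E\big[e^{-\lambda/2}e_r(v)\,\big|\,\chi^2_r>c\big],\qquad v=\frac{\lambda\chi^2_r}{2r}.$$
Beyond $c$, the log-density of $\chi^2_r$ has slope at most $-(c-r)/(2c)$. The overshoot $\chi^2_r-c$ is therefore stochastically smaller than an exponential with mean $2c/(c-r)=o(m)$. So, conditionally, $v=\lambda/2+\tau+o_p(1)$. The integrand is at most $e^{v-\lambda/2}$, which is uniformly integrable by the same bound.

If $\bar r<\infty$, then $\lambda\to0$ and the ratio tends to $e_{\bar r}(\tau)$.

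If $r\to\infty$, the inequality $\prod_{l<j}(1+2l/r)^{-1}\ge1-j(j-1)/r$ gives
$$1-v^2/r\le e^{-v}e_r(v)\le1 .$$
Since $\lambda^2/r=O(r/m^2)\to0$, the ratio tends to $e^\tau$.

In both cases $F(\lambda)^k\to(1-\alpha)^{e_{\bar r}(\tau)}$. $\mathcal{QED}$.
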